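# A Trichotomy for Combination Functions in Relational Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify the complexity of inference in relational Bayesian networks by the functions that are used together with the arithmetic mean. For any polynomial-time combination function, all fixed networks have polynomial-time inference if and only if the function is a polynomial of bounded degree, unless FPT = #W[1]. When the network is part of the input and arity is bounded, we prove an analogue of Toda's theorem: means and smooth functions may be nested to any constant depth, and polynomially many bits of a probability can still be computed with a #P oracle. The same holds for means and noisy-or. For continuous semialgebraic functions we prove the converse. Nesting collapses for two explicit classes of smooth functions, and for every finite set contained in neither class, inference at nesting level $k$ is complete for level $k+1$ of the counting hierarchy.

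**Keywords:** Relational Bayesian networks; counting hierarchy; dichotomy theorems.

## 1. Introduction

A relational Bayesian network (RBN) describes how the probability of a fact depends on an unbounded collection of other facts (Jaeger, 1997, 2001). The collection is summarized by a *combination function*, such as maximum, mean or noisy-or. Recent models apply nonlinear functions to averages (Weitkämper, 2022), and encodings of graph neural networks nest several such layers (Pojer et al., 2025). One would like to know what each choice of function costs at inference time.

Mauá and Cozman (2016) began this study. They showed that, for bounded arity, $k$ nested maximizations make inference $\#\Sigma_k^{\mathrm P}$-equivalent. They asked for criteria that apply to arbitrary combination functions. They also asked about functions that can count, such as the mean, which they expected to need an additional #P oracle. Later they showed that mean and threshold together reach every level of the counting hierarchy (Mauá and Cozman, 2017). That result does not tell whether counting or thresholding is responsible, or what happens for other functions.

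In this paper we give a classification. Counting alone turns out to be free, and complexity is determined by the regularity of the functions used with the mean.

| Functions added to the mean | Examples | Fixed networks | Constant nesting level |
|---|---|---|---|
| Polynomial | none; variance | all polynomial | #P-equivalent |
| Smooth, not polynomial | logistic; noisy-or; quadratic mean | some intractable | #P-equivalent |
| Not smooth | max; median; standard deviation; ReLU | some intractable | reaches every level of the counting hierarchy |

We locate the first boundary for all polynomial-time combination functions. We locate the second for all finite sets of continuous semialgebraic functions, with any number of arguments. The collapse to #P does not need semialgebraicity.

The second boundary depends on the set of functions as a whole. The functions $(x-y)^2$ and $\sqrt x$ each leave inference #P-equivalent, but together they exhaust the counting hierarchy. Likewise, at constant nesting level, mean and max each leave inference within $\mathrm{FP}^{\#\mathrm P}$, but together they exhaust the hierarchy.

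Earlier lower bounds for fixed relational models use logical quantifiers (Jaeger, 2000; Beame et al., 2015), whereas ours assume only that a function is not a polynomial. Extracting monomials from a nonpolynomial function is an idea from approximation theory (Leshno et al., 1993). Our collapse theorem builds on Stockmeyer (1985) and on Toda and Watanabe (1992). It refines a coarse estimate by a short expansion, as in parallel division (Beame et al., 1986). Ogihara et al. (1996) studied related closure properties of #P. Derivative bounds like ours govern the cost of integrating and maximizing a single real function (Kawamura et al., 2015), and continuity of combination functions has been used to prove convergence laws (Koponen and Weitkämper, 2023).

Sections 2 and 3 give the background on RBNs and on complexity theory. Section 4 states and proves the classification, and Section 5 discusses its scope.

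## 2. Relational Bayesian Networks

Relation symbols are either *random* or *input* relations. Input relations are supplied with the domain, as in Jaeger (2001). A *constraint* is a Boolean combination of equalities and input atoms. A *probability formula* is one of the following:

- a rational number in $[0,1]$, or an atom;
- a convex combination $F_1\cdot F_2+(1-F_1)\cdot F_3$ of three probability formulas;
- a combination expression $\mathsf{comb}\{F_1,\dots,F_j\mid Y;\alpha\}$, where $Y$ is a tuple of logical variables and $\alpha$ is a constraint;
- an expression $g(F_1,\dots,F_j)$, where $g:[0,1]^j\to[0,1]$ belongs to a fixed finite set $\Gamma$ of *links*.

Fix a finite domain $\mathcal D$, an interpretation $\mu$ of the relations, and values $a$ for the free variables. A combination expression applies $\mathsf{comb}$ to the multiset of all numbers $F_i(a,b)$ such that $\alpha(a,b)$ holds. We mostly use

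$$\mathsf{mean}\{q_1,\dots,q_n\}=\frac1n\sum_i q_i,\qquad \mathsf{noisy\text{-}or}\{q_1,\dots,q_n\}=1-\prod_i(1-q_i),$$

both of which are zero on the empty multiset. Convex combinations express complements, products, Boolean connectives and mixtures with rational weights.

Links separate the nonlinear part of a combination function from the averaging. A unary link $g$ is another notation for the combination function $g(\mathsf{mean}\{\cdot\})$. The variance and the quadratic mean are built from means and links. Conversely, any combination function applied to a fixed number of arguments is a link.

The *nesting level* of a formula is the largest number of combination expressions on a path of its parse tree. Its *link depth* is the largest number of links on a path.

An RBN is an acyclic directed graph on the random relations. Each relation $r$ carries a formula $F_r$ whose free variables are among the arguments of $r$, and which mentions only input relations and parents of $r$. The network defines the distribution

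$$\mathbb P(\mu)=\prod_r\ \prod_{a\in r^\mu}F_r(a)\prod_{a\notin r^\mu}\bigl(1-F_r(a)\bigr). \tag{1}$$

Probabilities may be irrational, or may have exponentially long denominators, so we ask for a prescribed number of bits. The *inference problem* takes an RBN, a domain listed with its input relations, a ground atom $r(a)$, and an integer $m$ in unary. It asks for a rational within $2^{-m}$ of $\mathbb P(r(a)=1)$. For Bayesian networks, and for RBNs of bounded arity that use only max, this is equivalent to exact inference, because a common denominator of polynomial length is known in advance.

## 3. Computational Complexity Theory

All reductions are polynomial-time Turing reductions. A problem is *equivalent* to a class if it is hard for the class and can be solved in polynomial time with an oracle from it.

We write $\mathrm{FP}^{\mathrm{PH}}$ for the functions computable in polynomial time with an oracle from some fixed level of the polynomial hierarchy. Let $W\in\mathrm{FP}^{\mathrm{PH}}$ take nonnegative integer values, and consider $\sum_z W(x,z)$, where $z$ ranges over strings of polynomial length. We use two facts about this sum.

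- It can be computed in $\mathrm{FP}^{\#\mathrm P}$ (Toda and Watanabe, 1992).
- Given $m$ in unary, it can be approximated within a factor $1\pm1/m$ in $\mathrm{FP}^{\mathrm{PH}}$ (Stockmeyer, 1985, relativized).

The *counting hierarchy* CH is the union of the classes $\mathrm C_0\mathrm P=\mathrm P$ and $\mathrm C_{k+1}\mathrm P=\mathrm{PP}^{\mathrm C_k\mathrm P}$. (Mauá and Cozman (2016) use this name for #PH, which lies in $\mathrm{FP}^{\#\mathrm P}$.) Given a Boolean formula $\varphi$ over blocks $y_1,\dots,y_{k+1}\in\{0,1\}^n$ and integers $t_1,\dots,t_{k+1}$, define

$$B_0=\varphi,\qquad K_i=\sum_{y_i}B_{i-1},\qquad B_i=[K_i\ge t_i]. \tag{2}$$

Here $K_i$ and $B_i$ are functions of $y_{i+1},\dots,y_{k+1}$. Computing $B_{k+1}$ is $\mathrm C_{k+1}\mathrm P$-complete (Wagner, 1986; Torán, 1991).

Finally, suppose the matchings with $d$ edges in a graph $G$ can be counted in time $c(d)\,|G|^{O(1)}$ for some computable $c$. Then FPT = #W[1] (Curticapean, 2013), which would refute the exponential time hypothesis.

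## 4. Inferential Complexity of Relational Bayesian Networks

When the network is part of the input, we adopt the two restrictions under which Mauá and Cozman obtained their hierarchies, now counting links as well.

**Assumption 1** *The arity of relations is at most a fixed positive constant.*

**Assumption 2** *Formulas have nesting level at most $k$ and link depth at most $\ell$, for constants $k$ and $\ell$.*

We always require links to be efficient in the usual sense for real functions (Ko, 1991).

**Assumption 3** *At rational arguments, each link can be evaluated within $2^{-m}$ in time polynomial in $m$ and the length of the arguments. Moreover, for some polynomial $p$, moving the arguments by at most $2^{-p(m)}$ changes the value by at most $2^{-m}$.*

A link is *semialgebraic* if its graph is defined by a Boolean combination of polynomial inequalities with integer coefficients. Continuous semialgebraic links satisfy Assumption 3: they can be evaluated by bisection, and they are Hölder continuous by Łojasiewicz's inequality.

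A *section* of a link is the function of one variable obtained by fixing all other arguments in $[0,1]$. Let $\delta(x)=\min(x,1-x)$.

**Definition 1** *Let $\omega$ be either the constant function $1$ or the function $\delta$. A link is $\omega$-smooth if there is a constant $C$ such that each section $\phi$ is infinitely differentiable on $(0,1)$ and satisfies*

$$\omega(x)^d\,|\phi^{(d)}(x)|\le (Cd)^{Cd}\quad(d\ge1),\qquad \omega(x)\,|\phi'(x)|\le C\,\omega(\phi(x))$$

*there. A set of links is smooth if all its members are $1$-smooth or all its members are $\delta$-smooth.*

Every link that is analytic on the closed cube is $1$-smooth. A $\delta$-smooth link may be singular on the boundary, but it must preserve relative accuracy near $0$ and $1$. Thus $(x-y)^2$ is $1$-smooth only, while $\sqrt x$ and $xy/(x+y)$ are $\delta$-smooth only. The function $x^2$ and any fixed logistic function belong to both classes.

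**Theorem 2** *Let $\Gamma$ be a finite set of continuous semialgebraic links, and consider RBNs built from mean and $\Gamma$. When the network is part of the input, impose Assumptions 1 and 2 with $k\ge1$ and $\ell\ge2k$.*

1. *If all links are polynomials, then inference is #P-equivalent, and it takes polynomial time for every fixed network.*
2. *If $\Gamma$ is smooth and contains a nonpolynomial link, then inference is #P-equivalent.*
3. *If $\Gamma$ is not smooth, then inference is $\mathrm C_{k+1}\mathrm P$-equivalent.*

*In cases 2 and 3, some fixed network has no polynomial-time inference unless FPT = #W[1].*

This follows from Theorems 3, 4 and 8 below. Throughout, we write

$$\Delta_\tau^d h(u)=\sum_{i=0}^d(-1)^{d-i}\binom di h(u+i\tau).$$

### 4.1 RBNs with combination functions of bounded degree

Say that a function has *degree at most $d$* if, for each number $n$ of arguments that it accepts, it agrees on the rational points of $[0,1]^n$ with a polynomial of total degree at most $d$. The polynomial may depend on $n$. The mean has degree one, the variance has degree two, and noisy-or has unbounded degree.

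**Theorem 3** *Let $\mathcal F$ be a finite set of rational-valued polynomial-time combination functions, or a finite set of links. If every member of $\mathcal F$ has bounded degree, then every fixed RBN built from mean and $\mathcal F$ has polynomial-time inference. Otherwise some such RBN does not, unless FPT = #W[1].*

**Proof** Membership: Let $d$ bound the degrees. In a fixed network, multisets have polynomial size. The polynomial that represents a combination function therefore has polynomially many monomials. Each involves at most $d$ variables, and its coefficient is found by setting the other variables to zero and interpolating. Hence each ground formula $F_r(a)$ can be expanded in polynomial time as a polynomial in the ground atoms, of degree at most some constant $D$.

Process the relations in reverse topological order, maintaining a polynomial whose expectation is the answer. Start with the query atom. To process $r$, first apply $r(a)^2=r(a)$, and then replace each $r(a)$ by $F_r(a)$. This preserves the expectation: given the earlier relations, the atoms of $r$ are independent and have these means. Each step multiplies the degree by at most $D$, and the number of steps is constant, so all polynomials have polynomial size. If links have irrational coefficients, polynomially many bits of them suffice.

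Hardness: Let $f\in\mathcal F$ have unbounded degree. We claim that for each $d\geq 1$ there are rational vectors $q,q'\in[0,1]^n$ such that $\phi(\zeta)=f((1-\zeta)q+\zeta q')$ satisfies

$$c:=\Delta_{1/d}^d\phi(0)\ne0.$$

Otherwise all $d$th differences vanish along every rational segment. Finitely many rational points of a segment lie on a common grid, so $f$ is a polynomial of degree less than $d$ on the rational points of each segment. Interpolating one coordinate at a time shows that $f$ is a polynomial on the rational points of each cube. Restricting to a generic segment shows that its total degree is less than $d$, a contradiction. An exhaustive search, with increasing precision, finds $q$ and $q'$ in time depending only on $d$.

Consider the fixed network

$$F_r(X)=\mathsf{mean}\{s(U)\mid U;\,t(U)\},\qquad F_z(X)=\mathsf{mean}\{r(U)\cdot r(V)\mid U,V;\,e(U,V)\},$$

$$F_{\mathit{out}}=f\{Z\cdot Q'(Y)+(1-Z)\cdot Q(Y)\mid Y;\,\mathit{slot}(Y)\},$$

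where $Z=\mathsf{mean}\{z(U)\mid U;\mathit{mark}(U)\}$ and $Q(Y)=\mathsf{mean}\{\mathit{num}(Y,U)\mid U;\mathit{den}(U)\}$. The formula $Q'$ is defined like $Q$, with another numerator relation. If $f$ is a link, we use separate unary numerator relations for each argument. Only $r$, $z$ and $\mathit{out}$ are random.

Given a simple graph with edge set $E\neq\emptyset$, let $e$ list each edge once. Mark $d$ elements, and use $n$ slots on which $Q$ and $Q'$ take the values $q$ and $q'$. The relations $s$ and $t$ can give $F_r$ any value $p\in\{0,1/(2d),\dots,1\}$. The number of additional domain elements depends only on $d$.

Let $A$ be the fraction of edges with both ends in $r$. Given $r$, the variable $dZ$ is binomial with parameters $d$ and $A$. Therefore

$$\mathbb P(\mathit{out}=1)=\sum_{j=0}^d\binom dj\Delta_{1/d}^j\phi(0)\,\mathbb E[A^j],\qquad \mathbb E[A^j]=|E|^{-j}\sum_{e_1,\dots,e_j\in E}p^{|e_1\cup\dots\cup e_j|}.$$

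This is a polynomial in $p$ of degree at most $2d$. Its coefficient at $p^{2d}$ is $c\,d!\,|E|^{-d}$ times the number of matchings with $d$ edges. We recover this integer by interpolation from $2d+1$ inferences, each with precision $d\log_2|E|$ plus a computable function of $d$. Polynomial-time inference would thus give FPT = #W[1]. ■

The algorithm places no restriction on arity, on the number of logical variables, or on the treewidth of the ground network.

### 4.2 RBNs with smooth combination functions

From now on the network is part of the input. A single mean can range over exponentially many tuples, so direct evaluation spends one counting oracle at each level. Smoothness lets one oracle serve for all levels.

**Theorem 4** *Under Assumptions 1–3, inference with mean and a smooth set of links is #P-equivalent. If the links are $\delta$-smooth, this remains true when noisy-or is also allowed.*

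**Proof** Hardness: Fair coins and convex combinations encode the problem of counting the satisfying assignments of a Boolean formula.

Membership: We maintain two descriptions of the value of a formula. One is very accurate, but is an unevaluated sum. The other is coarse, but is available within the polynomial hierarchy. The coarse description chooses the expansion used to build the next accurate one.

Call a real function $v$ on strings *summable* if some rational-valued $W\in\mathrm{FP}^{\mathrm{PH}}$ satisfies

$$\Bigl|v(x)-\sum_z W(x,1^m,z)\Bigr|\le2^{-m},$$

where $z$ has length polynomial in $|x|+m$. After rounding the terms and separating their signs, the theorem of Toda and Watanabe computes $m$ bits of such a function with a #P oracle.

Functions in #P and in $\mathrm{FP}^{\mathrm{PH}}$ are summable. Summable functions are closed under sums of exponentially many terms, under products of polynomially many factors (expand the product), and under case distinctions made in $\mathrm{FP}^{\mathrm{PH}}$. These operations magnify errors by at most $2^{\mathrm{poly}}$, which we offset by asking for polynomially more bits. To prove $v$ summable, it suffices to approximate it within $O(2^{-m})$ by a summable function of $(x,1^m)$.

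Let the links be $\omega$-smooth, and note that $\omega$ is concave and $1$-Lipschitz. Call a $[0,1]$-valued function $v$ *estimable* if an $\mathrm{FP}^{\mathrm{PH}}$ algorithm, given $x$ and $1^m$, returns a dyadic $\tilde v\in[0,1]$ with

$$|\tilde v-v|\le\omega(v)/m+2^{-m}.$$

Constant factors in this bound are immaterial.

We claim that the value $F(a)$ is summable and estimable, as a function of the formula, the domain, the interpretation and $a$. We use induction on the largest number of links and combination expressions on a path. This number is at most $k+\ell$, so only a fixed level of the polynomial hierarchy is used. Constants and atoms are immediate. Below, $M$ is a sufficiently large polynomial in $m$ and the input length, and subformulas are estimated with precision $M$.

*Convex combinations.* Consider a maximal tree of convex combinations with leaf values $v_1,\dots,v_s$. Read each node as if-then-else, and let $\beta$ be the resulting Boolean function. The value of the tree is

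$$v=\sum_{b\in\{0,1\}^s}\beta(b)\prod_i v_i^{b_i}(1-v_i)^{1-b_i},$$

and the same expression with $1-\beta$ gives $1-v$. Hence $v$ is summable.

To estimate $v$, evaluate the tree at the $\tilde v_i$. The value is $1$-Lipschitz in each leaf. This settles the case $\omega=1$, and handles the additive errors $2^{-M}$ when $\omega=\delta$. In the latter case the remaining errors multiply each $v_i$ and $1-v_i$ by $1\pm1/M$. They therefore multiply $v$ and $1-v$ by $1\pm O(s/M)$.

*Means.* Let the multiset be $\{q_1,\dots,q_n\}$. The number $n$ is a #P function, and an NP oracle detects $n=0$. For $n>0$, Stockmeyer's theorem gives $\tilde n$ with $|1-n/\tilde n|\le1/2$. Truncating

$$\frac1n=\frac1{\tilde n}\sum_{i\ge0}\Bigl(1-\frac n{\tilde n}\Bigr)^i \tag{3}$$

shows that $1/n$ is summable. Hence so is $v=\frac1n\sum_iq_i$.

By concavity of $\omega$, the mean $\bar v$ of the estimates $\tilde q_i$ is within $\omega(v)/M+2^{-M}$ of $v$. Approximate $\sum_i\tilde q_i$ and $\sum_i(1-\tilde q_i)$ within factors $1\pm1/M$, and divide the first result by the sum of both. This gives $\bar v$ within $O(\delta(\bar v)/M)$, so $v$ is estimable.

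*Links.* Let $v=g(v_1,\dots,v_j)$. Choose a polynomially bounded $N$ such that moving the arguments by $2^{-N}$ changes $g$ by at most $2^{-m}$. Since $\omega$ is $1$-Lipschitz,

$$|\tilde v_i-v_i|\le2\omega(\tilde v_i)/M+2^{1-M}.$$

If $\omega(\tilde v_i)\le2^{-N}$, this error is at most $2^{-N}$, and we freeze the $i$th argument at $\tilde v_i$. Each remaining $v_i$ lies in

$$I_i=\{x\in[0,1]:|x-\tilde v_i|\le3\omega(\tilde v_i)/M\},$$

and $|I_i|\le12\,\omega(x)/M$ for every $x\in I_i$.

Let $\Pi_i$ be interpolation in the $i$th argument at $m$ equally spaced nodes spanning $I_i$. Its operator norm is at most $m^m$. By Lagrange's remainder formula and Definition 1, on the box formed by these intervals,

$$|g-\Pi_ig|\le\bigl(12(Cm)^C/M\bigr)^m.$$

Telescoping, the interpolant in all unfrozen arguments has error at most

$$j\,m^{jm}\bigl(12(Cm)^C/M\bigr)^m.$$

Since $j$ is constant, this is at most $2^{-m}$ for a polynomially bounded $M$. The interpolant has at most $m^j$ monomials. Its coefficients can be computed to any polynomial precision in $\mathrm{FP}^{\mathrm{PH}}$, from the estimates and Assumption 3. Substituting the summable functions $v_i$ shows that $v$ is summable.

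For the estimate, evaluate $g(\tilde v_1,\dots,\tilde v_j)$. We have $\int_{I_i}dx/\omega(x)\le12/M$. By the second inequality of Definition 1 and Grönwall's inequality, moving one argument within $I_i$ changes $g$ by $O(\omega(g)/M)$. Hence $v$ is estimable.

*Noisy-or, when $\omega=\delta$.* Choose a polynomially bounded $N$ with $n2^{-N}\le2^{-m}$, and let $c=1-2^{-N}$. Up to an error of $2^{-m}$, the value is

$$v=1-\prod_i(1-cq_i)=1-e^{-S},\qquad S=\sum_i\lambda(q_i),\qquad\lambda(q)=-\ln(1-cq).$$

The function $\lambda$ is $2^N$-Lipschitz, and $\delta(q)\lambda'(q)\le2cq\le2\lambda(q)$. Thus $\lambda(\tilde q_i)$ approximates $\lambda(q_i)$ with relative error $O(1/M)$ and additive error $2^{N-M}$. Stockmeyer's theorem gives $\tilde S\geq0$ with $|\tilde S-S|\le S/m^2+2^{-m}$, where we may assume $m\ge2$.

If $\tilde S>2m$, then $S>m$, and the constant $1$ serves for both descriptions. Otherwise $S\le3m$. Then $Se^{-S}\le3m\,\delta(v)$, so $1-e^{-\tilde S}$ is within $O(\delta(v)/m+2^{-m})$ of $v$. Also $\sum_icq_i\le3m$. Expand the product by inclusion–exclusion, keeping the sets of fewer than $J=17m$ indices. By Bonferroni's inequalities the error is at most $(3m)^J/J!\le2^{-J}$. The truncated expansion is summable. This proves the claim.

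By Assumption 1, an interpretation has polynomial size, and (1) has polynomially many factors. The sum of (1) over the interpretations that satisfy the query is therefore summable. ■

When the mean is the only function, even Assumption 2 can be dropped. Working down the parse tree, replace each nonempty mean by a uniformly chosen member of its multiset. This preserves the expected value, because a convex combination is affine in each of its three subformulas and the choices in different subtrees are conditionally independent. The probability of a complete system of choices is a product of polynomially many reciprocals, each summable by (3). So arbitrarily nested means remain #P-equivalent, whereas arbitrarily nested maximizations are PSPACE-hard (Mauá and Cozman, 2016).

### 4.3 RBNs with nonsmooth combination functions

Let $\Gamma$ be a finite set of continuous semialgebraic links. We show that any failure of Definition 1 can be turned into a threshold gate. We use the following standard facts (Bochnak et al., 1998, Chapters 2 and 8; van den Dries, 1998).

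- **(A)** Sets that are first-order definable in the ordered field of reals are semialgebraic. If a semialgebraic condition has a solution for each parameter value, a solution can be chosen as a semialgebraic function of the parameter. Neither operation introduces new constants.
- **(B)** For small $t>0$, a semialgebraic function of $t$ is a convergent Laurent series in some $t^{1/q}$, with finitely many negative powers.
- **(C)** In a semialgebraic family of univariate functions, each member $h$ satisfies a nonzero polynomial equation $Q(u,h(u))=0$ of uniformly bounded degree. For each $d$, removing a uniformly bounded number of points leaves intervals on which $h$ is $C^d$ and $|h^{(d)}|$ is monotone.
- **(D)** An infinitely differentiable semialgebraic function is analytic. A formal power series that is algebraic over the polynomial ring converges near the origin.

Let $\mathcal H$ consist of all functions on $[-1,1]$ of the forms

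$$\phi\circ L\qquad\text{and}\qquad\psi\circ L'\circ\phi\circ L,$$

where $\phi$ and $\psi$ are sections of links, and $L:[-1,1]\to[0,1]$ and $L':[0,1]\to[0,1]$ are affine. This is a semialgebraic family. Apart from finitely many discrete choices, its parameters are the fixed arguments of the sections and the endpoint values of the affine maps, all in $[0,1]$.

Call $\Gamma$ *rough* if, for some $d\geq1$, the quotients

$$|\Delta_\tau^dh(u)|/\tau^d,\qquad h\in\mathcal H,\quad\tau>0,\quad[u,u+d\tau]\subseteq[-1/2,1/2],$$

are unbounded. The next two lemmas show that a set that is not rough is smooth. The first upgrades separate bounds on each derivative to uniform analyticity.

**Lemma 5** *If $\Gamma$ is not rough, there is $R\in(0,1/2)$ such that every $h\in\mathcal H$ agrees on $(-R,R)$ with a holomorphic function of modulus at most $2$ on the disc $|u|<R$.*

**Proof** The difference quotients converge to distributional derivatives. Hence each $h$ is infinitely differentiable on $(-1/2,1/2)$, with $|h^{(d)}|\le C_d$ for constants independent of $h$. By (C) and (D), it is analytic there and satisfies an irreducible equation $Q(u,h(u))=0$ of degree at most a constant $D$.

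We first check that having the required extension is a semialgebraic condition on $R$ and the parameters of $h$. Any extension satisfies the same equation, which by irreducibility has finitely many solutions over each complex $u$. Take a cylindrical decomposition of $\mathbb C^2=\mathbb R^4$, with the coordinates of $u$ first, adapted to $\{Q=0,\ |u|<R\}$. Over each cell of the disc, this set is a finite disjoint union of continuous graphs. By connectedness the extension follows one of them. Its graph is thus a union of cells, defined by boundedly many polynomials of bounded degree. We can quantify over their coefficients, and complex differentiability is a first-order property. So (A) applies.

Suppose the lemma fails. By (A), there is a semialgebraic function $H(t,u)$ such that, for each small $t>0$, the function $H(t,\cdot)\in\mathcal H$ has no such extension to the disc of radius $t$. Write its Taylor series as $\sum_jc_j(t)u^j$. Each $c_j$ is semialgebraic and bounded.

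Choose a nonzero polynomial $P(t,u,y)$ of least degree in $y$ such that $P(t,u,H(t,u))=0$ for all small $t>0$ and $|u|<1/2$. This degree is positive. By minimality, the semialgebraic set of $t$ for which $P_y(t,u,H(t,u))$ vanishes identically in $u$ contains no interval $(0,t_0)$, so it avoids one.

A nonzero analytic function with an irreducible equation $Q(u,y)=0$ divides the nonzero polynomial $Q(u,0)$, so its order of vanishing is at most $\deg Q$. By (C), the order of $P_y(t,u,H)$ at $u=0$ is therefore bounded, and it is constant for small $t$. Hence

$$P_y(t,u,H)=b(t)u^e+O(u^{e+1}),\qquad b(t)\ne0.$$

We now use the recursion from the classical proof of Eisenstein's theorem. For $j>e$, comparing coefficients of $u^{j+e}$ in $P(t,u,H)=0$ gives

$$b\,c_j=-[u^{j+e}]\,P\Bigl(t,u,\sum_{i<j}c_iu^i\Bigr).$$

Thus every $c_j$ is a polynomial in $t,c_0,\dots,c_e,1/b$. By (B), after one substitution $t=s^q$, all the $c_j$ are given by Laurent series in $s$ on one common interval $(0,s_0)$. Each $c_j$ is bounded, so these are power series.

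Consequently $\widehat H=\sum_jc_j(s^q)u^j$ is a formal power series in $s$ and $u$, and $P(s^q,u,\widehat H)=0$. By (D) it converges on a polydisc of some radius $\rho$. Its constant term lies in $[0,1]$, so we may assume $|\widehat H|\le2$ there. For small $s$ it extends $H(s^q,\cdot)$ to a disc of radius $\rho>s^q$, a contradiction. ■

The second lemma explains why there are two smooth classes. A link that loses relative accuracy has a nearby complex zero, and this zero exposes the boundary behavior of every other link.

**Lemma 6** *If $\Gamma$ is not rough, then it is smooth.*

**Proof** Let $R$ be given by Lemma 5, and let $U$ be the disc $|u|<R$. Apply Cauchy's estimate to $\phi(x+\delta(x)u)$. It follows that every section is analytic on $(0,1)$ and satisfies

$$\delta(x)^d\,|\phi^{(d)}(x)|\le2\,d!\,R^{-d}. \tag{4}$$

If also $\delta(x)|\phi'(x)|\le C\delta(\phi(x))$ holds uniformly for some $C$, all links are $\delta$-smooth. Suppose it holds for no $C$. We show that all links are $1$-smooth.

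For any $C$, some function $w(u)$ of the form $\phi(x+\delta(x)u)$ or $1-\phi(x+\delta(x)u)$ satisfies $|w'(0)|>Cw(0)$. Extend it to $U$. It is nonconstant and satisfies an irreducible equation of degree at most $D$, so it takes each value at most $D$ times.

Suppose $w$ has no zero in $U$. By Bloch's theorem, the image of $\log w$ contains a disc of radius proportional to $CR$. For large $C$, this disc contains $D+1$ points that differ by multiples of $2\pi i$, so $w$ takes some value $D+1$ times. We can therefore fix one such $w$ with a zero in $U$.

By the open mapping theorem, $w$ takes the value $-\lambda$ at a noncritical point for some small $\lambda>0$. Replace $w$ by $(w+\lambda)/2$. Now $w(0)>0$, and $w$ has a simple zero $u_0\in U$. Let $w^{-1}$ be the local inverse with $w^{-1}(0)=u_0$, defined on a disc of radius $\rho\le1$.

Let $\psi$ be any section, and let $P(y,\psi(y))=0$ be a nonzero polynomial equation for it. For $0<\kappa\le1$, the function $\psi(\kappa w(u))$ belongs to $\mathcal H$. Let $\Psi_\kappa$ be its extension to $U$, and put

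$$\chi_\kappa(y)=\Psi_\kappa\bigl(w^{-1}(y/\kappa)\bigr),\qquad|y|<\kappa\rho.$$

By the identity theorem $P(\kappa w,\Psi_\kappa)=0$ on $U$, and so $P(y,\chi_\kappa(y))=0$. This equation has finitely many power series solutions.

The functions $\Psi_\kappa$ are uniformly bounded, and their values on $(-R,R)$ are continuous in $\kappa$. By Vitali's theorem, the Taylor coefficients of $\chi_\kappa$ are continuous in $\kappa$. A continuous map from $(0,1]$ to a finite set is constant. Hence every $\chi_\kappa$ has the same germ as $\chi=\chi_1$, which has modulus at most $2$ on $|y|<\rho$.

For small $\kappa$, the function $\chi(\kappa w(u))$ is holomorphic on $U$. It agrees with $\Psi_\kappa$ near $u_0$, and therefore on all of $U$. Setting $u=0$ gives $\chi(\kappa w(0))=\psi(\kappa w(0))$. Thus $\chi=\psi$ on an interval, and by analyticity on $(0,\rho)$.

Cauchy's estimate now gives $|\psi^{(d)}(x)|\le2\,d!\,(2/\rho)^d$ for $0<x\le\rho/2$, where $\rho$ does not depend on $\psi$. The same argument applies to $\psi(1-y)$, and (4) covers $[\rho/2,1-\rho/2]$. All links are therefore $1$-smooth. ■

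Next we use roughness to build arbitrarily narrow peaks. The derivative estimate in the proof is familiar from the Yomdin–Gromov parametrization (Gromov, 1987).

**Lemma 7** *Let $\Gamma$ be rough. Given a rational $\eta\in(0,1)$ in binary, one can construct in polynomial time a linear combination $T$ of a constant number of members of $\mathcal H$, with rational parameters and coefficients, such that*

$$T(0)\ge3/2,\qquad|T(x)|\le1/2\quad\text{for }\eta\le|x|\le1.$$

**Proof** Let $d$ witness roughness. By (C), each $h\in\mathcal H$ has at most $B$ exceptional points, between which it is $C^d$ and $|h^{(d)}|$ is monotone. Suppose $[u-e,u+e]\subset(-1,1)$ contains no exceptional point. On one half of this interval, $|h^{(d)}|\ge|h^{(d)}(u)|$. Apply the mean value theorem to the $d$th difference with step $e/d$ on that half. The difference has absolute value at most $2^d$, so

$$|h^{(d)}(u)|\le(2d/e)^d. \tag{5}$$

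Put $\sigma_i=\frac18(\eta/8)^i$ for $0\le i\le B$, and $e=\sigma_B\eta/4$. By roughness, choose $h$, $u_0$ and $\tau$ with

$$|\Delta_\tau^dh(u_0)|\ge8\,\tau^d(2d/e)^d.$$

This forces $d\tau\le e$. The $B+1$ sets $\{u:\sigma_i\eta/2\le|u-u_0|\le2\sigma_i\}$ are disjoint, so one of them contains no exceptional point. Let $\sigma$ be its scale.

If $\eta\le|x|\le1$, that set contains all points within $2e$ of $u_0+\sigma x$. By (5) and the mean value theorem, $|\Delta_\tau^dh(u_0+\sigma x)|\le\tau^d(2d/e)^d$. Hence

$$T(x)=2\,\Delta_\tau^dh(u_0+\sigma x)\big/\Delta_\tau^dh(u_0)$$

is a linear combination of $d+1$ members of $\mathcal H$, with $T(0)=2$ and $|T(x)|\le1/4$ for $\eta\le|x|\le1$.

These last two conditions are semialgebraic in $\eta$, the parameters and the coefficients. By (A), we can choose a solution as a fixed semialgebraic function of $\eta$. We may assume $\eta$ is below any fixed constant, so by (B) the coefficients are bounded by $\eta^{-O(1)}$. Bisection computes the solution to any precision in polynomial time. By Hölder continuity, rounding to $O(\log(1/\eta))$ bits, with the parameters kept in $[0,1]$, changes $T$ by at most $1/4$. ■

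**Theorem 8** *Let $\Gamma$ be a finite set of continuous semialgebraic links that is not smooth. Under Assumptions 1 and 2, with $k\ge1$ and $\ell\ge2k$, inference with mean and $\Gamma$ is $\mathrm C_{k+1}\mathrm P$-equivalent.*

**Proof** Membership: A formula of nesting level $i$ and bounded link depth can be evaluated to $m$ bits in polynomial time with a $\mathrm C_i\mathrm P$ oracle. Indeed, links and trees of convex combinations need only polynomially many bits of their arguments. After rounding its terms, a mean of formulas of level $i-1$ is a ratio of two functions in $\#\mathrm P^{\mathrm C_{i-1}\mathrm P}$. Binary search with a $\mathrm C_i\mathrm P$ oracle computes both. Summing (1) over interpretations costs one more level.

Hardness: By Lemma 6, $\Gamma$ is rough. We compute $K_{k+1}$ for an instance of (2). Use the domain $\{0,1\}$ and a unary input relation that holds only at $1$, so that logical variables can serve as bits. The bits of $y_{k+1}$ are instead fair coins, that is, relations of arity zero with probability $1/2$.

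Say that a formula *represents* a real function $V$ of the bits if its value is $1/2+\epsilon V$ for a known rational $\epsilon>0$. We have four operations.

- The value of any formula $G$ is represented by $(1+G)/2$.
- Rational linear combinations of represented functions are represented by mixing their formulas, the complements of these, and $1/2$.
- If $F$ represents $V$, then $F\cdot F+(1-F)\cdot(1-F)=1/2+2\epsilon^2V^2$ represents $V^2$.
- The sum of a represented function over a block of logical variables is represented by one mean.

We construct functions $V_i$ with $|V_i-K_i|\le1/4$. For $i\le k$, the function $V_i$ will be represented at nesting level $i$ and link depth at most $2(i-1)$. Start with $V_1=\sum_{y_1}\varphi$.

Given $V_i$, construct a formula

$$F=1/2+\epsilon\,(V_i-t_i+1/2),$$

halving $\epsilon$ so that $F\in[1/4,3/4]$. Put $\eta=\epsilon/4$. Then $F\ge1/2+\eta$ when $B_i=1$, and $F\le1/2-\eta$ when $B_i=0$. In particular, $\eta\le1/4$.

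Take $T$ from Lemma 7. By Hölder continuity, $T\ge1$ on $[-2^{-e},2^{-e}]$ for a polynomially bounded integer $e$ with $2^{-e}\le\eta$. Let $p$ be the least power of two with $p\ge e+n+4$, and put

$$I=\int_{-\eta}^{\eta}T(x)^p\,dx\ge2^{1-e},\qquad J=\int_{1/2}^1T(F-\zeta)^p\,d\zeta.$$

The interval $[F-1,F-1/2]$ contains $(-\eta,\eta)$ when $B_i=1$, and is disjoint from it when $B_i=0$. Hence $|J-IB_i|\le2^{-p}$.

For a polynomially bounded $b$, the integral $J$ is within $2^{-p}$ of the Riemann sum

$$J_b=2^{-b-1}\sum_{z\in\{0,1\}^b}T(F-\zeta_z)^p,\qquad\zeta_z=\frac12+\sum_{j=1}^b2^{-j-1}z_j.$$

A similar Riemann sum gives a rational $\tilde I$ within $2^{-p}$ of $I$ using a #P oracle. The reduction has such an oracle, since inference is #P-hard. Now $\tilde I\ge2^{-e}$, so

$$|J_b/\tilde I-B_i|\le3\cdot2^{e-p}<2^{-n-2}.$$

Therefore

$$V_{i+1}=\frac{2^{-b-1}}{\tilde I}\sum_{y_{i+1},\,z}T(F-\zeta_z)^p \tag{6}$$

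is within $1/4$ of $K_{i+1}$.

It remains to represent (6). Both $\zeta_z$ and $G=(F+1-\zeta_z)/2$ are probability formulas. For an affine map $L:[-1,1]\to[0,1]$ with rational coefficients, so is

$$L(F-\zeta_z)=G\cdot L(1)+(1-G)\cdot L(-1).$$

Thus each member of $\mathcal H$ that occurs in $T$, evaluated at $F-\zeta_z$, is a formula with at most two further links. A linear combination and $\log_2p$ squarings represent the summand of (6).

For $i<k$, one mean sums over $y_{i+1}$ and $z$ together. For $i=k$, let the bits of $z$ be fair coins as well, and give the formula for the summand to a relation $\mathit{out}$. Then $\mathbb P(\mathit{out}=1)=1/2+\epsilon' V_{k+1}$ for a known $\epsilon'>0$.

Each of the $k$ stages increases the size of the formula and the length of its constants polynomially. One inference with error at most $\epsilon'/8$ determines the integer $K_{k+1}$. ■

Theorem 8 also gives lower bounds in the language without links. It is enough that a combination function, at one fixed multiset size, be continuous, semialgebraic and not smooth. This holds for max, min and standard deviation at size two, and for the median at size three. Each of them, together with the mean, makes inference $\mathrm C_{k+1}\mathrm P$-hard at nesting level $3k$.

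## 5. Conclusion

We have shown that two analytic properties determine the effect of combination functions in the presence of the mean. Bounded degree decides whether all fixed networks are tractable, unless FPT = #W[1]. For continuous semialgebraic links, smoothness decides whether every constant nesting level collapses to #P, unless $\mathrm{CH}=\mathrm P^{\mathrm{PP}}$. In that class there is no intermediate behavior: either nesting adds no counting power, or each level adds a full level of the counting hierarchy.

The collapse concerns polynomially many bits of a probability. By division, it extends to conditional probabilities whose evidence has probability at least $2^{-\mathrm{poly}}$. It does not decide exact comparisons with a threshold, which may depend on exponentially many bits.

Our converse to the collapse uses continuity and semialgebraicity, and all our lower bounds use the mean. Removing these hypotheses is left open, as is a classification for unbounded nesting.
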